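# Diffusion Limit of the Stepsize Control in a Stochastic Method for Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schäffler, Schultz, and Weinzierl compute Pareto-optimal points by applying to a stochastic differential equation an Euler scheme that halves the stepsize until an error test is passed. We ask which process this algorithm follows as the tolerance tends to zero. Every step starts from the same stepsize, and the Gaussian vectors of a rejected trial are either kept or drawn anew. If the drift is $C^2$ with a Jacobian of rank at least two on some open set, then the algorithm does not converge to the solution of the equation. From almost every starting point in such a set, and up to the exit from it, the algorithm converges along subsequences to other diffusions, which we compute. If the vectors are kept, these lack exactly one third of a noise dimension, on average over the logarithm of the tolerance. Their drift need not be a common descent direction.

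**Key Words.** Vector optimization problems, stochastic differential equations, stepsize control, diffusion approximation.

## 1. Introduction

This paper concerns a stochastic algorithm for the problem

$$\text{(VOP)}\qquad \min_{x\in\mathbb R^n} f(x),$$

where $f:\mathbb R^n\to\mathbb R^m$ is of class $C^2$ and minima are understood in the sense of Pareto. Let $q(x)$ be the point of least Euclidean norm in the convex hull of $\nabla f_1(x),\dots,\nabla f_m(x)$. The function $q$ is continuous and vanishes at Pareto-optimal points. Wherever $q\ne0$, the vector $-q$ is a descent direction for all objectives. Schäffler, Schultz, and Weinzierl (Ref. 1) explore the Pareto set along a path of

$$\text{(SDE)}\qquad dX_t=-q(X_t)\,dt+\epsilon\,dB_t,\qquad X_0=x_0,$$

with fixed $\epsilon>0$; see also Ref. 2. Contrary to Theorem 2.1(ii) of Ref. 1, $q$ need not be locally Lipschitzian (Ref. 3). Still, (SDE) has a unique solution up to explosion (Ref. 4), and Assumption A of Ref. 1 excludes explosion.

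The path is computed by comparing one Euler step of length $2h$ with two steps of length $h$,

$$y=x-hq(x)+\epsilon\sqrt h\,\xi,\qquad x'=y-hq(y)+\epsilon\sqrt h\,\eta, \tag{1}$$

where $\xi,\eta$ are independent $N(0,I)$ vectors. The two results differ by $h(q(y)-q(x))$. Thus, the trial (1) passes the test of Ref. 1 with tolerance $\delta$ if

$$h\,|q(y)-q(x)|\le\delta. \tag{2}$$

**Definition 1.1.** Let $\sigma,\delta>0$ and $t_0=0$. At $x=x_j$, the algorithm draws new vectors $\xi,\eta$ and tries $h=\sigma/2,\sigma/4,\dots$ until (2) holds. It then sets $x_{j+1}=x'$ and $t_{j+1}=t_j+2h$. After a rejection, it uses one of the following rules:

(R1) the vectors $\xi,\eta$ are kept;

(R2) the vectors $\xi,\eta$ are drawn anew.

We write $X^\delta$ for the polygon with vertices $(t_j,x_j)$.

Ref. 1 does not say what happens to the vectors, so we treat both rules. We read its fixed stepsize $\sigma$ as the first trial of every step. Other ways of choosing the trials are considered in Theorem 3.3. Our question is which process $X^\delta$ approximates as $\delta\to0$.

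It is well known that rejections can distort the driving noise. For this reason, Gaines and Lyons (Ref. 5) refine a single Brownian path, and Rackauckas and Nie (Ref. 6) store the rejected increments. Along a single path, the Euler scheme with additive noise and bounded drift converges for all partitions with vanishing mesh (Ref. 7). Convergence for a test that does not involve the new increment is proved in Ref. 8. In Ref. 9, Metropolis rejections are used on purpose to create a drift. State-dependent stepsizes also reweight the iterates through a change of time (Ref. 10), but the effect studied here remains when every step is given its correct duration. We know of no earlier identification of the limit produced by an error test under (R1) or (R2).

In Section 2, we construct the coefficients of the limit on the set where $q$ is $C^2$ with a Jacobian of rank at least two, and we compute the loss of noise. In Section 3, we prove convergence within this set and deduce that the algorithm does not approximate (SDE). Section 4 contains examples. Apart from Theorem 2.1, the theorems hold for any continuous vector field $q$.

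## 2. Regular Points and Effective Coefficients

**Definition 2.1.** A point $x$ is called regular if $q$ is $C^2$ near $x$ and $J(x):=q'(x)$ has rank at least two. The open set of regular points is denoted by $G$.

**Theorem 2.1.** Let $f\in C^3$. Assume that, at every point, every convex combination of the Hessians of $f_1,\dots,f_m$ has rank at least $m+1$. Then $G$ is dense, and every level set of $q$ has Lebesgue measure zero.

**Proof.** Let $\mathcal I\subseteq\{1,\dots,m\}$. On the open set where the $\nabla f_i$, $i\in\mathcal I$, are affinely independent, the point of least norm in their affine hull is $\sum_{\mathcal I}\alpha_i\nabla f_i$, with $C^2$ weights $\alpha_i$ of sum one. Let $E_{\mathcal I}$ be the subset on which these weights are nonnegative and this point equals $q$. Representing $q(x)$ by as few gradients as possible, we see that the sets $E_{\mathcal I}$ cover $\mathbb R^n$. Each is a countable union of closed sets. By the Baire theorem, every ball contains a ball lying in some $E_{\mathcal I}$. On this smaller ball,

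$$J=\sum_{\mathcal I}\alpha_i\nabla^2f_i+\sum_{\mathcal I}\nabla f_i\,(\nabla\alpha_i)^T. \tag{3}$$

Since $\sum\nabla\alpha_i=0$, the last sum has rank at most $m-1$. Hence, $J$ has rank at least two.

For fixed $z$, the pairs $(x,\alpha)$ with $\alpha$ in the unit simplex and $\sum\alpha_i\nabla f_i(x)=z$ lie locally in a $C^1$ manifold of dimension $n+(m-1)-(m+1)=n-2$. Their projection is a null set containing $\{q=z\}$. □

The rank assumption holds if $n>m$ and all Hessians are positive definite. In the numerical example of Ref. 1, every point of $]0,\infty[^{20}$ is regular. Indeed, the two gradients form an obtuse angle, so both weights are positive and smooth, and the first sum in (3) has rank at least 18.

From now on, $K\subset G$ is compact, $W:=1+|\xi|$, and $\bar c:=\min(c,1)$. We write $\mathbb E[Z;A]$ for $\mathbb E[Z1_A]$. Constants $C$ may depend on $K$, $q$, $\epsilon$, the exponent $k\ge0$, and an upper bound for the stepsizes.

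**Lemma 2.1.**

(i) For $x\in K$, $c\ge0$, and $t>0$,
$$\mathbb E\big[W^k;\ \big|\epsilon|J(x)\xi|-c\big|\le tW^2\big]\le Ct(\bar c+t).$$

(ii) For $v,z\in\mathbb R^n$, $h,r>0$, and $y=v+\epsilon\sqrt h\,\xi$,
$$\mathbb E\big[W^k;\ y\in K,\ |q(y)-z|\le r\big]\le Cr^2/h.$$

**Proof.** (i) Let $N\le W<N+1$, and put $t_N=t(N+1)^2$. The event forces $c\le CN+t_N$. It confines $\epsilon^2|J\xi|^2$ to an interval of length at most
$$4t_N(c+t_N)\le CN^4t(\bar c+t).$$
In suitable orthonormal coordinates, $|J\xi|^2=\sum a_i^2\xi_i^2$, where $a_1,a_2$ are bounded away from zero on $K$. The planar set on which $a_1^2\xi_1^2+a_2^2\xi_2^2$ lies in an interval of length $l$ has area at most $\pi l/(a_1a_2)$. Hence, this part of the event has volume at most $CN^{n+2}t(\bar c+t)$. Multiply by $(N+1)^ke^{-(N-1)^2/2}$ and sum over $N\ge1$.

(ii) Cover $K$ by finitely many boxes, on each of which some $2\times2$ submatrix of $J$ stays close to a fixed invertible matrix. Within such a box, the set $\{|q-z|\le r\}$ meets each plane parallel to the two corresponding axes in a set of diameter at most $Cr$. In the variable $\xi$, this section has area at most $Cr^2/h$. Integration over the other coordinates gives the claim. □

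For small $h$, the test (2) is close to $\epsilon|J\xi|\le c$ with $c=\delta h^{-3/2}$. Let $\varphi$ be the $N(0,I)$ density, also regarded as a function of the radius. For $x\in G$, $c>0$, and a unit vector $\omega$, put $r_0=c/(\epsilon|J(x)\omega|)\in\,]0,\infty]$. We define

$$p(x,c):=\mathbb P(\epsilon|J\xi|\le c)=\int\!\!\int_0^{r_0}r^{n-1}\varphi(r)\,dr\,d\omega, \tag{4a}$$

$$M(x,c):=\mathbb E[\xi\xi^T;\epsilon|J\xi|\le c]=\int\!\!\int_0^{r_0}\omega\omega^Tr^{n+1}\varphi(r)\,dr\,d\omega. \tag{4b}$$

The inner integrals are smooth functions of $r_0^{-2}\in[0,\infty[$, so $p$ and $M$ are $C^1$. From $(r^n\varphi)'=(n-r^2)r^{n-1}\varphi$, we obtain

$$np-\operatorname{tr}M=\int r_0^n\varphi(r_0)\,d\omega=c\,\partial_cp. \tag{5}$$

Applying Lemma 2.1(i), first with $t=c$ and then with $t=C|x-\tilde x|$ for $\tilde x\to x$, we get

$$p+|M|\le C\bar c^{\,2},\qquad |\nabla_xp|+|\nabla_xM|\le C\bar c\qquad\text{on }K. \tag{6}$$

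Let $\theta>0$, and let $s$ run through $\{2^i:i\in\mathbb Z\}$. Write $p_s,M_s$ for the values of $p,M$ at $c=\theta s^{-3/2}$. The two rules enter through

$$\text{(R1)}\quad w_s=\tfrac12,\quad\kappa=2-\sqrt2;\qquad\qquad\text{(R2)}\quad w_s=\prod_{s'>s}(1-p_{s'}),\quad\kappa=1.$$

With $(\operatorname{div}M)_i=\sum_j\partial M_{ij}/\partial x_j$, put

$$T=\sum_ssw_sp_s,\qquad S=\sum_ssw_sM_s,\qquad V=\sum_ssw_s\operatorname{div}M_s.$$

Since $\sum_ss\min(s^{-3/2},1)<\infty$, these series converge locally uniformly by (6). The effective coefficients are the continuous functions

$$L(x,\theta):=\frac12\Big(I-\frac ST\Big),\qquad b(x,\theta):=-(I-\kappa L)q+\frac{\kappa\epsilon^2}{4T}V. \tag{7}$$

The limit equation will be

$$\text{(LSDE)}\qquad dY_t=b(Y_t,\theta)\,dt+\epsilon\,(I-L(Y_t,\theta))^{1/2}dB_t.$$

Its quadratic variation grows at the rate $\epsilon^2(n-\operatorname{tr}L)$, so $\operatorname{tr}L$ counts the lost noise dimensions. The function $T$ will turn out to be the rescaled mean stepsize.

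**Theorem 2.2.** Let $x\in G$. Then, the following statements hold:

(i) Every orthonormal eigenbasis of $J^TJ$ diagonalizes $L$. The eigenvalues of $L$ lie in $[0,1/2[$, and $\ker L=\ker J$. In particular, $\operatorname{tr}L>0$.

(ii) $L$ and $b$ do not change if $\theta$ is multiplied by $2^{3/2}$. The mean over one period,
$$\frac{2}{3\log2}\int_1^{2^{3/2}}\operatorname{tr}L(x,\theta)\,\frac{d\theta}\theta,$$
equals $1/3$ under (R1) and lies in $[1/3,2/3]$ under (R2).

(iii) Under (R1), every $v\in\ker J(x)$ satisfies
$$v^Tb=-v^Tq+\tfrac12\kappa\epsilon^2\,v^T\nabla_x\log T.$$

**Proof.** (i) We have $2TL=\sum sw_s(p_sI-M_s)$ with $w_s>0$. In an eigenbasis of $J^TJ$, the matrix $pI-M$ is diagonal by symmetry. Its entries are $\mathbb E[1-\xi_i^2;\epsilon|J\xi|\le c]$. Such an entry vanishes if the $i$th eigenvalue is zero. Otherwise, given the other coordinates, $\xi_i$ is confined to a bounded interval $[-t,t]$, which is nontrivial with positive probability. The entry is then positive, because
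$$\int_{-t}^t(1-r^2)e^{-r^2/2}dr=2te^{-t^2/2}.$$
Finally, $S$ is positive definite, which gives the upper bound.

(ii) Multiplying $\theta$ by $2^{3/2}$ shifts the index $s$ and doubles $T$, $S$, and $V$. This proves the periodicity. It also shows that $\theta\partial_\theta\log T$ has mean $2/3$. By (5),

$$2T\operatorname{tr}L=\sum_ssw_s\,\theta\partial_\theta p_s, \tag{8}$$

a locally uniformly convergent series of nonnegative terms. Under (R1), this reads

$$\operatorname{tr}L=\tfrac12\,\theta\partial_\theta\log T, \tag{9}$$

and the mean is $1/3$.

Under (R2), we have $w_sp_s=w_s-w_{s/2}$. Summation by parts gives
$$T=\tfrac12\sum_ss\Big[1-\prod_{s'\ge s}(1-p_{s'})\Big].$$
In $\partial T/\partial p_r$, the term $s=r$ contributes $rw_r/2$, and each term $s<r$ contributes between $0$ and $sw_r/2$. Thus, $rw_r/2\le\partial T/\partial p_r\le rw_r$. By (8),
$$\operatorname{tr}L\le\theta\partial_\theta\log T\le2\operatorname{tr}L,$$
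and we take means.

(iii) Let $F\in C_c^\infty(\mathbb R^n)$. Since $Jv=0$, Gaussian integration by parts in the direction $v$ yields
$$\begin{aligned}v^T\operatorname{div}\mathbb E[\xi\xi^TF(J\xi)]&=\mathbb E\big[(v^T\xi)\,\nabla F(J\xi)^Tq''[\xi,\xi]\big]\\&=2\,\mathbb E\big[\nabla F(J\xi)^Tq''[v,\xi]\big]=2v^T\nabla_x\mathbb EF(J\xi).\end{aligned}$$
Take $F(z)=\int_{\epsilon|z|}^\infty\psi(c)\,dc$ with arbitrary $\psi\in C_c^\infty(]0,\infty[)$. It follows that $v^T\operatorname{div}M=2v^T\nabla_xp$ for every $c$. Hence, $v^TV=2v^T\nabla_xT$. Now use (7) and $Lv=0$. □

Along a curve of Pareto-optimal points, $q$ vanishes, so the tangent lies in $\ker J$. By (iii), the drift of (LSDE) under (R1) has a component along such a curve, directed toward the places where the algorithm takes longer steps.

## 3. Limit of the Algorithm

Choose $\rho>0$ such that the closed $\rho$-neighborhood of $K$ lies in $G$. We call a trial from $x\in K$ remote if $|y-x|>\rho$. Put
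$$u=\sqrt h,\qquad c=\delta h^{-3/2},$$
$$A_h=\{|y-x|\le\rho,\ |q(y)-q(x)|\le cu\},\qquad A^0=\{\epsilon|J(x)\xi|\le c\}.$$
Thus, $A_h$ is the event that the trial passes (2) and is not remote. The set $A^0$ is symmetric in $\xi$. The additional drift comes from the slight asymmetry of $A_h$.

**Lemma 3.1.** For $x\in K$ and bounded $h$, the following statements hold:

(i) $\mathbb E[W^k;A_h]\le C\bar c^{\,2}$ and $\mathbb E[W^k;A_h\triangle A^0]\le Cu(\bar c+u)$.

(ii) $|\mathbb E[\xi;A_h]|\le Cu\bar c$. If the trials $h$ and $h/2$ use the same $\xi$, then
$$\mathbb E[W^k;A_h\setminus A_{h/2}]\le Cu\min(c,u).$$

(iii) As $u\to0$, uniformly for $x\in K$ and for $c$ in compact subsets of $]0,\infty[$,
$$\frac\epsilon u\,\mathbb E[\xi;A_h]=(pI-M)q+\frac{\epsilon^2}2\operatorname{div}M+o(1).$$

**Proof.** (i) The first bound is Lemma 2.1(ii) with $r=cu$, applied to the $\rho$-neighborhood of $K$. Since $|y-x|\le CuW$, remote trials contribute at most $Cu^4$ to any moment of $W$. For the other trials, the Taylor formula gives

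$$\big|u^{-1}(q(y)-q(x))-\epsilon J\xi\big|\le CuW^2. \tag{10}$$

The second bound now follows from Lemma 2.1(i).

(ii) We have $\mathbb E[\xi;A^0]=0$. The two bounds in (i) therefore give
$$|\mathbb E[\xi;A_h]|\le C\big(u\bar c+\min(u^2,c^2)\big)\le Cu\bar c.$$
On $A_h\setminus A_{h/2}$, unless the second trial is remote, (10) gives
$$2^{3/2}c-CuW^2\le\epsilon|J\xi|\le c+CuW^2.$$
Hence, $c\le CuW^2$ and $\epsilon|J\xi|\le CuW^2$. Lemma 2.1(i), with $0$ in place of $c$, bounds the expectation by $Cu^2$. By (i), it is also at most $Cc^2$.

(iii) Write $y=x+\epsilon u\zeta$, where $\zeta=\xi-uq(x)/\epsilon$. Then $A_h=\{\zeta\in D_u\}$ for a set $D_u\subset\mathbb R^n$. Put $D_0=\{\epsilon|J\zeta|\le c\}$. The argument for (i) shows that

$$\int_{D_u\triangle D_0}(1+|\zeta|)^k\varphi(\zeta)\,d\zeta\le Cu. \tag{11}$$

Expanding $(\zeta+uq/\epsilon)\varphi(\zeta+uq/\epsilon)$ in $u$ and using (11), we obtain
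$$\mathbb E[\xi;A_h]=\int(1_{D_u}-1_{D_0})\,\zeta\varphi(\zeta)\,d\zeta+\frac u\epsilon(pI-M)q+O(u^2).$$
It remains to show that the integral equals $(\epsilon u/2)\operatorname{div}M+o(u)$.

Write $\zeta=r\omega$. Insert a continuous cutoff $0\le\chi(r)\le1$ that equals one on $[0,R]$ and vanishes beyond $2R$. By (11), this changes the integral by at most $Cu/R$. Directions with $r_0>3R$ contribute nothing for small $u$, since both sets then contain the segment $r\le2R$.

In the other directions, $a:=|J(x)\omega|$ is bounded away from zero. Let $\partial_\omega=\omega^T\nabla_x$. Uniformly for $r\le2R$,
$$u^{-1}|q(x+\epsilon ur\omega)-q(x)|=\epsilon r\big(a+\tfrac12\epsilon ur\,\partial_\omega a\big)+o(u).$$
Moreover, $\partial_\omega r_0=-r_0\partial_\omega a/a$. So, up to a set of length $o(u)$, the radial section of $D_u$ within $[0,2R]$ is given by
$$r\le r_0+\tfrac12\epsilon u\,r_0\,\partial_\omega r_0.$$
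The truncated integral is therefore
$$\frac{\epsilon u}2\int\chi(r_0)\,\omega\,r_0^{n+1}\varphi(r_0)\,\partial_\omega r_0\,d\omega+o(u).$$
Without $\chi$, the last integral is $\operatorname{div}M$ by (4b). Since $|\partial_\omega r_0|\le Cr_0^2$, the effect of $\chi$ tends to zero uniformly as $R\to\infty$. □

Given $(\delta,\sigma)$, let $\lambda$ be the unique number of the form $2^i\sigma$, $i\in\mathbb Z$, with $1\le\delta\lambda^{-3/2}<2^{3/2}$.

**Definition 3.1.** A sequence of pairs $(\delta,\sigma)$ is called admissible if $\delta\to0$, $\sigma$ is bounded, and $\sigma\delta^{-2/3}\to\infty$. It has phase $\theta$ if $\delta\lambda^{-3/2}\to\theta$.

For fixed $\sigma$, every sequence $\delta\to0$ is admissible. Every admissible sequence has a subsequence with a phase. By a local step, we mean a step of the algorithm in which remote trials are also rejected.

**Lemma 3.2.** Let $\Delta$ be the displacement and $2H$ the duration of a local step from $x$. Along an admissible sequence with phase $\theta$, uniformly for $x\in K$,

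$$\mathbb EH=\lambda T+o(\lambda),\quad\mathbb E\Delta=2\lambda Tb+o(\lambda),\quad\mathbb E\Delta\Delta^T=2\lambda T\epsilon^2(I-L)+o(\lambda), \tag{12}$$

$$\mathbb EH^2+\mathbb E|\Delta|^4\le C\lambda^2,\qquad\mathbb E(1/H)\le C/\lambda. \tag{13}$$

**Proof.** The trials are $h=\lambda s$ with $s\le\sigma/(2\lambda)$, and this upper limit tends to infinity. The corresponding $c$ is comparable to $s^{-3/2}$ and tends to $\theta s^{-3/2}$ for fixed $s$. Let $\xi_*$ be the first vector of the accepted trial, and put $W_*=1+|\xi_*|$. The second vector $\eta$ is $N(0,I)$ and independent of $(H,\xi_*)$, and

$$\Delta=-2Hq(x)+\epsilon\sqrt H(\xi_*+\eta)+O(H^{3/2}W_*). \tag{14}$$

By Lemma 3.1(i),
$$\mathbb E[H^2W_*^4]\le C\lambda^2\sum_ss^2\min(1,s^{-3})\le C\lambda^2.$$
This gives the first part of (13). For $s\le1$, the failure of $A_{\lambda s}$ forces $W\ge s^{-1/2}/C$. Hence, $\mathbb P(H<\lambda s)\le Cs^2$, which gives the second part.

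By (7) and (14), the relations (12) follow from

$$\frac{\mathbb EH}\lambda\to T,\qquad\frac{\mathbb E[H\xi_*\xi_*^T]}\lambda\to S,\qquad\frac{\epsilon\,\mathbb E[\sqrt H\xi_*]}\lambda\to\kappa\Big((TI-S)q+\frac{\epsilon^2}2V\Big). \tag{15}$$

To prove (15), consider the three quantities

$$s\,\mathbb P(A_h),\qquad s\,\mathbb E[\xi\xi^T;A_h],\qquad\frac{\epsilon u}\lambda\mathbb E[\xi;A_h]=s\,\frac\epsilon u\,\mathbb E[\xi;A_h]. \tag{16}$$

Lemma 3.1 bounds each of them by the summable sequence $Cs\min(1,s^{-3/2})$. It also gives their limits for fixed $s$, uniformly on $K$.

Under (R2), the left sides of (15) are the sums of (16), weighted by the probability that all longer trials fail. By Lemma 3.1(i), this probability tends to $w_s$. Dominated convergence gives (15).

Under (R1), we claim that, for $\gamma\in\{1/2,1\}$,

$$0\le H^\gamma-(1-2^{-\gamma})\sum_hh^\gamma1_{A_h}\le\sum_hh^\gamma1_{A_h\setminus A_{h/2}}. \tag{17}$$

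Indeed, $H^\gamma=(1-2^{-\gamma})\sum_{h\le H}h^\gamma$, so the middle term vanishes if no trial below $H$ fails. Otherwise, let $h'$ be the longest trial below $H$ that fails. Then the middle term is at most $(h')^\gamma$, and $A_{2h'}\setminus A_{h'}$ occurs.

By Lemma 3.1(ii), the right side of (17) causes an error of at most $C\sum_ss\min(c,u)$ in (15). This tends to zero by dominated convergence. The factor $1-2^{-\gamma}$ equals $w_s$ for $\gamma=1$ and $\kappa w_s$ for $\gamma=1/2$. Summing (16), we again obtain (15). □

In the sequel, $U$ is a bounded open set with $C^2$ boundary and $\bar U\subset G$. For any path, $\tau$ is the first time at which it meets $\partial U$.

**Definition 3.2.** The polygons converge in $U$ to a process $Y$ if, for every $\bar t>0$, the pairs $(X^\delta_{\cdot\wedge\tau},\tau\wedge\bar t)$ converge in law in $C([0,\bar t],\mathbb R^n)\times\mathbb R$ to the corresponding pair for $Y$.

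Here and below, convergence includes the requirement that the polygon be defined on the relevant time interval with probability tending to one.

**Theorem 3.1.** Use (R1) or (R2). Let $x_0\in U$, and assume that the level set $\{q=q(x_0)\}$ has Lebesgue measure zero. Then, along every admissible sequence with phase $\theta$, the polygons $X^\delta$ converge in $U$ to the solution of (LSDE) with $Y_0=x_0$.

The assumption holds for almost every $x_0\in G$. Indeed, at most countably many level sets have positive measure, and each meets $G$ in a null set by Lemma 2.1(ii).

**Proof.** *Step 1: An auxiliary chain.* Choose a continuous function $0\le\chi\le1$ with compact support $K\subset G$ and $\chi=1$ on $\bar U$. From $x$, the auxiliary chain makes a local step with probability $\chi(x)$. Otherwise, it moves by $\epsilon\sqrt{2\lambda}\,\eta$ and advances the clock by $2\lambda$.

By Lemma 3.2, the first two moments of its displacement, divided by $\lambda$, converge uniformly to
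$$2\chi Tb\qquad\text{and}\qquad2\epsilon^2\big[\chi T(I-L)+(1-\chi)I\big].$$
These functions are bounded and continuous, the second is uniformly positive definite, and the fourth moments are $O(\lambda^2)$. Under these conditions, the diffusion $Z$ with these coefficients is unique in law. Moreover, the chain, interpolated with time step $\lambda$, converges in law to $Z$ whenever the starting points converge (Ref. 11, Theorems 7.2.1 and 11.2.3).

By (12), (13), and the Doob inequality, the clock $t_{\lfloor r/\lambda\rfloor}$ converges jointly to
$$\int_0^r2(\chi T+1-\chi)(Z_{r'})\,dr'.$$
The integrand lies between two positive constants, so we may invert the clock. Hence, the auxiliary polygons converge to a uniformly elliptic diffusion that solves (LSDE) in $U$. Almost surely, this diffusion leaves $\bar U$ immediately after meeting $\partial U$. Stopping is continuous at such paths, which gives convergence in $U$.

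*Step 2: Remote trials.* Run the algorithm and the auxiliary chain with the same Gaussian vectors. Within $U$, they agree until the algorithm accepts a remote trial. Let $\pi_\delta(x)$ be the probability that this happens in a step from $x\in U$.

On $\{|y-x|>\rho\}$, the Gaussian density of $y$ is at most $Ch^3e^{-|y|^2/C}$. Therefore,

$$\pi_\delta(x)\le C\sum_hh^3\int1_{\{|q(y)-q(x)|\le\delta/h\}}\,e^{-|y|^2/C}\,dy. \tag{18}$$

For any $h_1>0$, the trials with $h\le h_1$ contribute at most $Ch_1^3$ to $\pi_\delta(x)$. At $x=x_0$, the contribution of the other trials tends to zero by the assumption on the level set. Thus, $\pi_\delta(x_0)\to0$.

For the later points of the auxiliary chain, we apply Lemma 2.1(ii) to the vector $\eta$ of the preceding step. Together with (13), this gives, for $j\ge1$ and all $z,r$,
$$\mathbb P\big(x_{j-1},x_j\in U,\ |q(x_j)-z|\le r\big)\le Cr^2/\lambda.$$
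Inserting this in (18), we get
$$\mathbb E[\pi_\delta(x_j);\,x_{j-1},x_j\in U]\le C\sum_hh\,\delta^2/\lambda\le C\lambda^2.$$
With probability tending to one, the clock reaches $\bar t$ within $O(1/\lambda)$ steps. Hence, uniformly in the starting point $x\in U$,

$$\mathbb P(\text{the two stopped polygons differ on }[0,\bar t])\le\pi_\delta(x)+o(1). \tag{19}$$

The theorem follows from (19) and Step 1. □

The next result involves no stopping and no condition on the starting point.

**Theorem 3.2.** Use (R1) or (R2). Assume that $G\ne\emptyset$ and that the solution $X$ of (SDE) does not explode. Let $x_0\in\mathbb R^n$ and $\bar t>0$. Then, there is no admissible sequence along which $X^\delta$ converges in law to $X$ on $[0,\bar t]$.

**Proof.** Suppose that there is one. We may assume that it has a phase. The paths that are affine on some interval of a given positive length form a closed set, which $X$ avoids almost surely. Hence, the longest step meeting $[0,3\bar t/4]$ tends to zero in probability.

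Let $j$ be the first index with $t_j\ge\bar t/2$. Then $t_j\to\bar t/2$ and $t_{j+1}-t_j\to0$ in probability. Let $U$ be a ball with $\bar U\subset G$. By the bound following (18),
$$\mathbb E[\pi_\delta(x_j);x_j\in U]\le\mathbb P(t_{j+1}-t_j>2h_1)+Ch_1^3$$
for every $h_1>0$. So the left side tends to zero.

Choose a continuous function $\psi\ge0$, $\psi\not\equiv0$, with support in $U$. Consider the law of the polygon on $[t_j,t_j+\bar t/4]$, stopped at $\partial U$ and weighted by $\psi(x_j)$. By the Markov property, (19), and Step 1 above, it converges to the stopped law of (LSDE) with initial measure $\psi(x)\,\mathbb P(X_{\bar t/2}\in dx)$. By supposition, it also converges to the stopped law of (SDE) with this initial measure.

This measure is not zero, since $X_{\bar t/2}$ has full support by the Girsanov theorem. But the quadratic variations under the two laws are $\epsilon^2\int_0^{t\wedge\tau}(n-\operatorname{tr}L)\,dt'$ and $\epsilon^2n(t\wedge\tau)$. As $\operatorname{tr}L>0$ and $\tau>0$, this is a contradiction. □

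The failure is not peculiar to restarting from $\sigma$. With new vectors in each trial, we can characterize convergence for every control whose trials are at most of the natural order $\delta^{2/3}$.

**Theorem 3.3.** Let every trial (1), (2) use new vectors $\xi,\eta$. Let its $h$ be any measurable function of the preceding trials, with $0<h\le C_0\delta^{2/3}$ for a fixed $C_0$ and with $\sum h=\infty$. Let $x_0\in U$. Let $R_\delta(\bar t)$ be the sum of $h$ over the trials rejected before the time $\tau\wedge\bar t$. Then, as $\delta\to0$, the polygons converge in $U$ to the solution of (SDE) if and only if $R_\delta(\bar t)\to0$ in probability for every $\bar t$.

**Proof.** Sums run over the trials up to the one in which $\tau\wedge\bar t$ is reached, and limits of sums are in probability. Since $c\ge C_0^{-3/2}$, Lemma 3.1(i) bounds $\mathbb P(A_h)$ away from zero for small $\delta$. Hence, $\mathbb E\sum h\le C$. The expected number of remote trials is at most $C\,\mathbb E\sum h^2\to0$, so we may treat them as rejected.

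Let $\Delta$ be the displacement in a trial, with $\Delta=0$ after a rejection. Conditionally on the past, Lemma 3.1 gives $\mathbb P(A_h)=p+O(u)$, $\mathbb E|\Delta|^4\le Ch^2$, and

$$\begin{aligned}\mathbb E\Delta&=-2hpq+\epsilon u\,\mathbb E[\xi;A_h]+O(hu)=O(h),\\ \mathbb E\Delta\Delta^T&=\epsilon^2h(pI+M)+O(hu).\end{aligned} \tag{20}$$

By (5) and the orthogonality of martingale differences,

$$R_\delta(\bar t)-\sum h(1-p)\to0,\qquad\sum|\Delta|^2-\epsilon^2n(\tau\wedge\bar t)+\epsilon^2\sum h\,c\,\partial_cp\to0. \tag{21}$$

Suppose that the polygons converge. The index of the trial in which the clock passes $t\wedge\tau$ is a stopping time. The position after this trial is therefore a semimartingale in $t\le\bar t$, uniformly close to the stopped polygon. By (20), its martingale part is bounded in $L^2$, and the total variation of the remainder is bounded in $L^1$. For such sequences, convergence in law extends jointly to the quadratic variation (Ref. 12, Theorem VI.6.26). Thus, (21) gives $\sum h\,c\,\partial_cp\to0$.

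Since $r_0$ is bounded away from zero, $\int_{r_0}^\infty r^{n-1}\varphi(r)\,dr\le Cr_0^n\varphi(r_0)$. By (4a) and (5), $1-p\le Cc\,\partial_cp$. Hence, $R_\delta(\bar t)\to0$.

Conversely, let $R_\delta(\bar t)\to0$, and fix $c_1>1$. For $c\le c_1$, the number $1-p$ is bounded away from zero. By (21), the sum of $h$ over these trials tends to zero. For $c>c_1$, we have $1-p+|I-M|\le C/c_1$. Also, $W\ge\min(c_1,1/u)/C$ on $A_h\triangle A^0$, because one of the two events fails there. Lemma 3.1(i) with $k=2$ then gives
$$|\mathbb E[\xi;A_h]|\le Cu(1/c_1+u).$$

Since $c_1$ is arbitrary, the partial sums of the conditional moments (20) differ uniformly by $o(1)$ from those of $-2hq$ and $2h\epsilon^2I$. Now let every trial advance the clock by $2h$; this changes the clock by at most $2R_\delta(\bar t)$. After the last trial, continue with ordinary Euler steps of length $\delta^{2/3}$ for a bounded continuous drift that equals $q$ on $\bar U$. The resulting process has negligible jumps, and its accumulated conditional means and covariances are asymptotically those of a well-posed diffusion. It therefore converges in law to this diffusion (Ref. 13, Chapter 7, Theorem 4.1). We conclude by stopping as in Theorem 3.1. □

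## 4. Examples

In the following examples, all level sets of $q$ are null, so Theorem 3.1 applies at every regular starting point.

**Example 4.1: Loss of the Descent Property.** On $\mathbb R^3$, consider the strongly convex objectives
$$f_{1,2}(x)=\tfrac12\big[x_1^2+(x_1+x_2)^2+x_3^2\big]\pm x_1.$$
They satisfy Assumption A of Ref. 1 for every $\epsilon$. In the slab $|2x_1+x_2|<1$, we have $q=(0,x_1+x_2,x_3)^T$. Hence, $V=0$ and $L$ is constant there.

By Theorem 2.2(i), $L$ annihilates $(1,-1,0)^T$ and has an eigenvalue $d\in\,]0,1/2[$ on $(1,1,0)^T$. At $x=(-t,2t,0)^T$, we have $q=(0,t,0)^T$ and $\nabla f_1=(1,t,0)^T$. Therefore,
$$\nabla f_1^Tb=\tfrac12\kappa d\,t-\big(1-\tfrac12\kappa d\big)t^2>0,\qquad\text{for }0<t<\tfrac12\kappa d.$$
The number $d$ is a positive, continuous, periodic function of $\log(\theta/\epsilon)$, so it has a positive lower bound. Under either rule, there are thus fixed points $x$ at which the limiting drift increases $f_1$, for every phase and however small $\epsilon$ is.

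**Example 4.2: Drift along the Pareto Set.** Let $n\ge3$, write $x=(x_1,z)$, and consider
$$f_{1,2}(x)=\tfrac12e^{x_1}|z|^2\pm x_1.$$
The Pareto set is the $x_1$-axis. Near it, $q=(0,e^{x_1}z)$, so the first component of (SDE) has no drift. On the axis, $T$ depends only on $\theta e^{-x_1}$. Under (R1), Theorem 2.2(iii) and (9) give
$$b_1=-(2-\sqrt2)\,\epsilon^2\operatorname{tr}L<0.$$
The mean of this drift over the phase is $-(2-\sqrt2)\epsilon^2/3$. It does not decrease as the number of variables grows.

**Example 4.3: Dependence on the Phase.** Let $n=2$, $m=1$, and $f=|x|^2/2$, and use (R1). Then $L=\ell I$ with $0<\ell<1/2$, and (LSDE) is an Ornstein–Uhlenbeck equation. Its stationary variance is smaller than that of (SDE) by the factor $(1-\ell)/(1-\kappa\ell)$. Here,
$$T=\tfrac12\sum_ss\big[1-\exp(-\theta^2/(2\epsilon^2s^3))\big].$$
The Fourier coefficients of $\theta^{-2/3}T$, as a function of $\log\theta$, are nonzero multiples of
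$$\int_0^\infty(1-e^{-t})\,t^{-z-1}dt=-\Gamma(-z)\ne0,\qquad z=\frac13+\frac{2\pi ik}{3\log2},\quad k\in\mathbb Z.$$
By (9), $\ell$ is not constant in $\theta$. Hence, for fixed $\sigma$, the polygons have no limit in law as $\delta\to0$, and the passage to subsequences is necessary.

We have not identified the limit where $J$ has rank less than two, or where the path crosses a surface on which $q$ is not differentiable. Theorem 3.2 does not require this.

The inconsistency can be removed by the known device of Refs. 5–6. If all trials take their increments from one Brownian path and $\sigma\to0$, then Ref. 7, applied to a truncation of $q$, gives almost sure convergence to a nonexploding solution of (SDE). Under (R1) or (R2), letting $\sigma\to0$ does not help as long as $\sigma\delta^{-2/3}\to\infty$.

## References

1. Schäffler, S., Schultz, R., and Weinzierl, K., *Stochastic Method for the Solution of Unconstrained Vector Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 114, pp. 209–222, 2002.
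2. Liu, X., Tong, X., and Liu, Q., *Profiling Pareto Front with Multi-Objective Stein Variational Gradient Descent*, Advances in Neural Information Processing Systems, Vol. 34, 2021.
3. Svaiter, B. F., *Hölder Continuity of the Steepest Descent Direction for Multiobjective Optimization*, arXiv:1802.01402, 2018.
4. Veretennikov, A. Yu., *On Strong Solutions and Explicit Formulas for Solutions of Stochastic Integral Equations*, Mathematics of the USSR-Sbornik, Vol. 39, pp. 387–403, 1981.
5. Gaines, J. G., and Lyons, T. J., *Variable Step Size Control in the Numerical Solution of Stochastic Differential Equations*, SIAM Journal on Applied Mathematics, Vol. 57, pp. 1455–1484, 1997.
6. Rackauckas, C., and Nie, Q., *Adaptive Methods for Stochastic Differential Equations via Natural Embeddings and Rejection Sampling with Memory*, Discrete and Continuous Dynamical Systems, Series B, Vol. 22, pp. 2731–2761, 2017.
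7. Davie, A. M., *Uniqueness of Solutions of Stochastic Differential Equations*, International Mathematics Research Notices, Article rnm124, 2007.
8. Lamba, H., Mattingly, J. C., and Stuart, A. M., *An Adaptive Euler–Maruyama Scheme for SDEs: Convergence and Stability*, IMA Journal of Numerical Analysis, Vol. 27, pp. 479–506, 2007.
9. Tupper, P. F., and Yang, X., *A Paradox of State-Dependent Diffusion and How to Resolve It*, arXiv:1204.1590, 2012.
10. Leroy, A., Leimkuhler, B., Latz, J., and Higham, D. J., *Adaptive Stepsize Algorithms for Langevin Dynamics*, arXiv:2403.11993, 2024.
11. Stroock, D. W., and Varadhan, S. R. S., *Multidimensional Diffusion Processes*, Springer, Berlin, Germany, 1979.
12. Jacod, J., and Shiryaev, A. N., *Limit Theorems for Stochastic Processes*, 2nd Edition, Springer, Berlin, Germany, 2003.
13. Ethier, S. N., and Kurtz, T. G., *Markov Processes: Characterization and Convergence*, Wiley, New York, NY, 1986.
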